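\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{On the Limits of Non-Linear Domain Decomposition --\\
Lower Bounds for the Number of Global Iterations\\ in Non-Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategies such as the globalized ASPIN method of Gross and Krause solve local non-linear problems in order to save global iterations. Here, we bound the worst-case saving for non-convex problems. We consider all methods in which the processors alternate between unlimited local computation and the broadcast of messages of bounded length. The messages may be long enough to contain the whole Hessian. Our examples are finite difference energies of semilinear elliptic systems on sufficiently large periodic grids, with a number of components logarithmic in the message length. For two subdomains with fixed overlap in 2D or 3D and bounded Hessians, every method needs $\Omega(\eps^{-2})$ communication rounds to reach a gradient of norm $\eps$, and globalized ASPIN attains this order. If the derivatives of orders $2,\dots,p+1$ are bounded and the Hessian bound is large compared with the coupling between grid nodes, the optimal order is $\eps^{-(p+1)/p}$. It is attained without local solves. For a regular decomposition into $N$ subdomains, a sufficiently large Hessian bound and small $\eps$, we show that $\Omega(N)$ rounds are needed.
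\end{abstract}

\section{Introduction}

On a parallel computer, work within a subdomain is cheap compared with a step that involves all processors. Non-linear domain decomposition methods for the problem
\begin{equation}\label{eq:min}
u\in\R^n:\quad J(u)=\min!
\end{equation}
therefore let each processor solve a non-linear problem of its own before the results are combined. Examples are parallel variable distribution~\cite{FM}, ASPIN~\cite{CK}, RASPEN~\cite{DGKKM} and two-level variants (see \cite{HKL}). Such methods often need fewer global iterations than Newton's method, although they may cycle if no safeguard is used~\cite{MG}.

In~\cite{GK}, Gross and Krause embedded ASPIN into a trust-region method with two radii. They proved that the gradients in this G-ASPIN method tend to zero for non-convex $J$. Their theorem gives no rate, and its proof treats the local corrections as a perturbation to be kept small. For Lipschitz gradients, that reasoning yields $\|\nabla J\|\le\eps$ after $O(\eps^{-2})$ iterations, cf.~Section~\ref{sec:upper}, just as for a trust-region method without local solves. Since the experiments in \cite{GK} show a gain, one may hope to prove a better bound, perhaps after changing the local objective functions, the recombination step or the control strategy, or after adding a coarse space.

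The lower bounds known to us do not exclude this. The examples in \cite{CGT} concern particular algorithms. The bound $\eps^{-(p+1)/p}$ of Carmon, Duchi, Hinder and Sidford~\cite{CDHS} counts evaluations of derivatives, and its parallel version~\cite{ZHTS} counts batches of evaluations chosen in advance. A local solve, however, is an arbitrarily long adaptive computation. Lower bounds on communication rounds for non-convex problems~\cite{SH,PWWBS} restrict the span or the support of the vectors which a method may form. In the convex case, Arjevani and Shamir~\cite{AS} admitted local solves and Newton steps under such a restriction, removed it for a single round, and asked for assumption-free bounds for several rounds. Unrestricted bounds on the total number of bits are known for convex problems~\cite{TL,AK}, and for local search and potential games~\cite{BDN,BR}. They do not give the number of rounds when a message may contain a Hessian.

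Here, we prove lower bounds for non-convex problems without any assumption on what the processors compute or send, apart from a limit of $b$ bits per round. The objective functions are standard discrete energies of semilinear systems with $m$ components, where $m$ is of order $\log b$. Thus, $O(\log n)$ components suffice for any polynomial message length. For two subdomains with fixed overlap in two or three dimensions, and on grids which grow as $\eps\to0$, the optimal number of rounds has the order $\eps^{-2}$ under a bound on the Hessian. Hence no modification of G-ASPIN improves its worst-case order in this class. Under bounds on the derivatives of orders $2,\dots,p+1$, with a Hessian bound that is large compared with the coupling between nodes, the order is $\eps^{-(p+1)/p}$. In both cases, a method without local solves is optimal, even though every non-linear term in our examples belongs to a single grid node.

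The construction hides a path which crosses the interface many times, and each crossing costs one round. Several ingredients come from earlier work. A chain in which each link forces the next one is used in \cite{CDHS}, and its alternating distribution to two processors in \cite{AS}. The communication problem is a variant of pointer chasing~\cite{NW} in which the pointers are hidden in set intersections, as in \cite{ACK}. Storing many patterns in a sum of ridge functions is familiar from associative memories~\cite{KH}. The difficulty specific to non-convex problems is that a method may return \emph{any} approximately critical point, so that the false links which hide the path must never sustain one. We introduce the framework and the upper bounds in Sections~\ref{sec:frame} and~\ref{sec:upper}, treat the communication problem in Section~\ref{sec:path}, construct the energies in Section~\ref{sec:energy}, and prove the main theorems in Section~\ref{sec:lower}.

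\section{The Decomposition and Communication Framework}\label{sec:frame}

Let $\Omega=(\mathbb Z/P\mathbb Z)^d$ be a periodic grid with $d\in\{1,2,3\}$ and $P\ge3$. Each node $x$ carries a vector $u_x\in\R^m$, so that $n=mP^d$. We consider \eqref{eq:min} for
\begin{equation}\label{eq:J}
J(u)=\frac\gamma2\ip{u}{Au}+\sum_{x\in\Omega}V_x(u_x),
\qquad (Au)_x=\sum_{y\sim x}(u_x-u_y),
\end{equation}
where $\gamma>0$ and $y\sim x$ runs through the $2d$ neighbors of $x$. Matrices indexed by nodes act on each component separately, and $0\preceq A\preceq4dI$. All norms are Euclidean norms or the induced operator norms. Diameters of subsets of $\Omega$ refer to the periodic maximum distance.

Given $p\ge1$ and positive numbers $L_1,\dots,L_p,E$, we call a problem \emph{admissible} if the following assumptions hold.
\begin{itemize}
\item[(A1)] The potentials $V_x$ are infinitely differentiable, and $\|\nabla^{r+1}V_x\|\le L_r$ on $\R^m$ for $r=1,\dots,p$.
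\item[(A2)] The level set $\{u: J(u)\le J(0)\}$ is compact, and $J(0)-\inf J\le E$.
\end{itemize}
They imply the trust-region assumptions of \cite{GK} for the initial iterate $0$ and exact Hessians.

The grid is covered by subdomains $\Omega^1,\dots,\Omega^N$, which may overlap. Processor $k$ knows the functions $V_x$ for $x\in\Omega^k$. The grid, the decomposition and the numbers $m,\gamma,L_r,E,\eps$ are known to all. Each node has an \emph{owner} among the processors whose subdomains contain it.

A \emph{method} proceeds in rounds. In each round, all processors simultaneously broadcast bit strings of prescribed lengths, with at most $b$ bits in total. A message is an arbitrary function of the sender's potentials, of the messages from earlier rounds, and of a shared random seed. After the last round, the owner of $x$ computes the output $u_x$ from all that it knows. We denote by
\[
\TT(\eps)
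\]
the least number of rounds in which some method achieves $\|\nabla J(u)\|\le\eps$ with probability at least $1/2$ for every admissible problem. Methods which exchange exact real numbers are treated in Section~\ref{sec:exact}.

The local objective functions, local solvers and transmission conditions are thus arbitrary. Moreover, once the gradient and the Hessian at a common iterate have been broadcast, every processor can solve the global Newton or trust-region problem. Inner linear iterations are therefore not counted.

Our main example, for even $P$ and an integer $\delta\ge0$, is the decomposition into \emph{two subdomains with overlap $\delta$},
\begin{equation}\label{eq:two}
\Omega^1=\{x:-\delta<x_1\le P/2+\delta\},\qquad
\Omega^2=\{x:P/2-\delta<x_1\le P+\delta\}.
\end{equation}

\begin{remark}\label{rem:mesh}
For $\gamma=h^{-2}$, the equation $\nabla J(u)=0$ is the finite difference scheme for $-\Delta u+\nabla_uV(x,u)=0$ with mesh size $h$. The discrete energy is then $h^dJ$, and the discrete $L^2$ norm of the residual is $h^{d/2}\|\nabla J\|$. The quotient $E/\eps^2$ is the same in both normalizations.
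\end{remark}

\section{A Short Account of Upper Bounds}\label{sec:upper}

In this section, we collect the bounds against which the lower bounds will be measured. The arguments are of a standard kind.

We first recall the G-ASPIN iteration of \cite{GK}. It has parameters $\beta_1>\beta_2>0$, $0<\gamma_1<1<\gamma_2$ and $0<\eta<1$, and two radii $\Delta_i^L,\Delta_i^G>0$. With $g_i=\nabla J(u_i)$, the local corrections are combined into a vector $\tilde g_i$ satisfying $\|\tilde g_i-g_i\|\le\Delta^L_i$. For a symmetric matrix $B_i$ and the model $\tilde\psi_i(s)=\ip{\tilde g_i}{s}+\frac12\ip{s}{B_is}$, one computes a step with
\[
\|s_i\|\le\Delta_i^G,\qquad
-\tilde\psi_i(s_i)\ge\beta_1\min\{\|\tilde g_i\|^2,\|\tilde g_i\|\Delta_i^G\}.
\]
The step is accepted if both of the following tests hold:
\begin{align}
\beta_1\min\{\|\tilde g_i\|^2,\|\tilde g_i\|\Delta_i^G\}&\ge\beta_2\min\{\|g_i\|^2,\|g_i\|\Delta_i^G\},\label{eq:t1}\\
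J(u_i)-J(u_i+s_i)&\ge-\eta\,\tilde\psi_i(s_i).\label{eq:t2}
\end{align}
The global radius is multiplied by $\gamma_2$ after acceptance, multiplied by $\gamma_1$ if \eqref{eq:t2} fails, and kept otherwise. The new local radius is $\min\{\Delta_i^G,\gamma_2\Delta_i^L\}$ if \eqref{eq:t1} holds, and $\min\{\Delta_i^G,\gamma_1\Delta_i^L\}$ if it fails. An iteration takes two rounds, one for the derivatives and the local corrections, and one for the energy at the trial point.

\begin{lem}\label{lem:gaspin}
Let $J$ be admissible, $u_0=0$, $\|B_i\|\le C_B$ and $0<\eps\le1$. Then G-ASPIN reaches $\|g_i\|\le\eps$ within $O(1+E\eps^{-2}+\log(1/\eps))$ iterations. The constant depends only on $L=L_1+4d\gamma$, on $C_B$, on the parameters and on the initial radii.
\end{lem}
\begin{proof}
We consider the iterations before the first one with $\|g_i\|\le\eps$. Put $c_1=1-\sqrt{\beta_2/\beta_1}$. If $\Delta_i^L\le c_1\eps$, then $\|\tilde g_i\|\ge\sqrt{\beta_2/\beta_1}\,\|g_i\|$, and \eqref{eq:t1} holds. For $i\ge1$ we have $\Delta_i^L\le\Delta_{i-1}^G\le\Delta_i^G/\gamma_1$, and thus
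\[
|J(u_i+s_i)-J(u_i)-\tilde\psi_i(s_i)|\le c_2(\Delta_i^G)^2,\qquad c_2=\tfrac12(L+C_B)+\gamma_1^{-1}.
\]
If in addition $\Delta_i^G\le\min\{\gamma_1c_1,(1-\eta)\beta_2/c_2\}\,\eps$, then \eqref{eq:t1} holds and $-\tilde\psi_i(s_i)\ge\beta_2\eps\Delta_i^G$, which gives \eqref{eq:t2}. By the update rules, both radii therefore stay above $c\eps$ for a constant $c\in(0,1]$.

Each accepted step lowers $J$ by at least $\eta\beta_2c\eps^2$, so their number is $n_1=O(E\eps^{-2})$. Let $n_2$ count the iterations in which \eqref{eq:t2} fails, and $n_3$ those in which only \eqref{eq:t1} fails. The claim follows from
$c\eps\le\Delta_0^G\gamma_2^{n_1}\gamma_1^{n_2}$ and $c\eps\le\Delta_0^L\gamma_2^{n_1+n_2}\gamma_1^{n_3}$.
\end{proof}

ASPIN combines global Taylor models with local non-linear solves. The next lemma states what each of them achieves alone. The first bound is that of regularized Taylor methods~\cite{NP,BGMST}, and the second that of forward--backward splitting, cf.~\cite{ABS}. We include a proof which accounts for the rounding of messages.

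\begin{lem}\label{lem:upper}
Let $b\ge n^{p+1}$, and let $P$ be sufficiently large in terms of $p,\gamma,L_1,\dots,L_p,E,\eps$. Then, for every decomposition and every $r\in\{1,\dots,p\}$,
\[
\TT(\eps)\le1+32\,L_r^{1/r}E\,\eps^{-(r+1)/r}
\qquad\text{and}\qquad
\TT(\eps)\le1+256\,d\,\gamma E\,\eps^{-2}.
\]
\end{lem}
\begin{proof}
Both methods start from $u_0=0$ and keep the iterate $u_i$ known to all processors.

For the first bound, put $\Delta=(\eps/(8L_r))^{1/r}$. The owners broadcast the rounded entries of $\nabla J(u_i)$ and of the derivatives of the potentials of orders $2,\dots,r$. Together with the exact quadratic term in \eqref{eq:J}, these define a polynomial model $\psi$ with $\|\nabla\psi-\nabla J\|\le\eps/4$ on the closed ball of radius $\Delta$ about $u_i$. Here $L_r\Delta^r=\eps/8$ bounds the Taylor remainder, and $\eps/8$ is allowed for rounding. If $\|\nabla\psi\|\le\eps/2$ somewhere in the ball, such a point is returned. Otherwise, $u_{i+1}$ is obtained by following the steepest descent curve of $\psi$ from $u_i$ for the arc length $\Delta$. Along it, $J$ decreases with slope at least $\eps/4$. This can happen at most $4E/(\eps\Delta)$ times.

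For the second bound, put $\omega=8d\gamma$, $B=\omega I-\gamma A$ and $\tau=\eps/(4\omega)$, so that $\frac\omega2I\preceq B\preceq\omega I$. The function $J(v)+\frac12\ip{v-u_i}{B(v-u_i)}$ is coercive and is a sum of functions of the single $v_x$. The owners compute a minimizer $\hat u_i$, with value $F_i$, and broadcast the rounded increment $\hat u_i-u_i$. This defines $u_{i+1}$ with $\|u_{i+1}-\hat u_i\|\le\tau$. If $\|u_{i+1}-u_i\|\le3\tau$, they return $\hat u_i$, for which $\|\nabla J(\hat u_i)\|=\|B(\hat u_i-u_i)\|\le\eps$. Otherwise $\|\hat u_i-u_i\|\ge2\tau$ and
\[
F_{i+1}\le J(\hat u_i)+\tfrac\omega2\tau^2\le F_i-\tfrac\omega4\|\hat u_i-u_i\|^2+\tfrac\omega2\tau^2\le F_i-\frac{\eps^2}{32\omega}.
\]
Since $\inf J\le F_i$ and $F_0\le J(0)$, the bound follows.

The transmitted numbers are bounded independently of $n$, by (A1) and because $\|\nabla J(u_i)\|^2\le2(L_1+4d\gamma)E$ in the first method and $\|\hat u_i-u_i\|^2\le4E/\omega$ in the second. There are at most $pn^p$ of them per round, and each needs $O(\log n)$ bits.
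\end{proof}

\section{The Hidden Path Problem}\label{sec:path}

We now introduce the communication problem which will be encoded in the energy. Let $T\ge2$, $S$ and $M$ be positive integers. A \emph{table} is a list of $S$ rows, each of which is a pair of \emph{labels} from $\{1,\dots,M\}$. We draw tables $X_1,\dots,X_T$ as follows.

Put $\xi_0=1$. Choose labels $\xi_1,\dots,\xi_T$ and positions $i_1,\dots,i_T\in\{1,\dots,S\}$ uniformly and independently. Row $i_j$ of $X_j$ is set to $(\xi_{j-1},\xi_j)$ and is called the \emph{path row}. All other rows, the \emph{decoys}, are uniform and independent.

One player receives the tables with odd index, and another those with even index. They are not told the positions $i_j$. They exchange simultaneous messages of prescribed lengths, at most $b$ bits per round in total, and want to find $\xi_T$. They can do so in $T$ rounds by following the path, provided that a label fits into a message and no labels coincide by accident. The next lemma shows that long tables do not permit a shortcut.

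\begin{lem}\label{lem:path}
For every deterministic protocol, the probability that a given function of the messages of the first $T-1$ rounds equals $\xi_T$ is at most $1/M+T\sqrt{Tb/S}$.
\end{lem}
\begin{proof}
Write $Z_j=(i_j,\xi_j)$ and $Z=(Z_1,\dots,Z_T)$. For $0\le j\le T$, let $\PP_j$ be the experiment in which $Z$ is drawn as above, but path rows are inserted only into $X_1,\dots,X_j$. The other tables are uniform and independent of everything else. The true experiment is $\PP_T$. Let $\tau_j$ be the transcript of the first $j$ rounds, and let $e_j$ be the total variation distance between the laws of $(\tau_j,Z)$ under $\PP_j$ and $\PP_{j+1}$. Then $e_0=0$, and we claim that
\begin{equation}\label{eq:rec}
e_j\le e_{j-1}+\sqrt{jb/S}\qquad(1\le j\le T-1).
\end{equation}
This proves the lemma, since $\xi_T$ is independent of $\tau_{T-1}$ under $\PP_{T-1}$.

Fix $j$. Call the holder of $X_j$ Alice and the holder of $X_{j+1}$ Bob. Let $\tau'$ consist of $\tau_{j-1}$ and Bob's $j$th message. Let $\mathcal B(\tau')$ be the set of inputs on which Bob sends his messages in $\tau'$ when he receives Alice's messages in $\tau'$. Put
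\[
\alpha_k(\tau',Z)=\PP_k\big(\text{Bob's input lies in }\mathcal B(\tau')\mid Z\big).
\]
Since Bob does not hold $X_j$, we have $\alpha_j=\alpha_{j-1}$.

Given $Z$, the two inputs are independent in each experiment. The conditional probability of a transcript $\tau_j$ under $\PP_k$ is therefore the product of $\alpha_k$ and a corresponding factor for Alice. Her factor is the same for $k=j$ and $k=j+1$. Hence
\[
e_j=\EE_jf(\tau',Z),\qquad f=\big(1-\alpha_{j+1}/\alpha_{j-1}\big)_+\in[0,1],
\]
where we set $f=0$ if the denominator vanishes. By the same independence, the law of Bob's input given $(\tau_{j-1},Z)$ is its law given $Z$, conditioned on consistency with $\tau_{j-1}$. This law is the same under $\PP_{j-1}$ and $\PP_j$, and so is the conditional law of his next message. Consequently,
\begin{equation}\label{eq:shift}
e_j\le e_{j-1}+\EE_{j-1}f(\tau',Z).
\end{equation}

We now work under $\PP_{j-1}$ and condition on $Z_1,\dots,Z_{j-1}$. Then $\alpha=\alpha_{j-1}$ depends only on $\tau'$, while $(i_{j+1},\xi_j,\xi_{j+1})$ is uniform and independent of $\tau'$. Let $\pi_i$ be the law of row $i$ of $X_{j+1}$ given that Bob's input lies in $\mathcal B(\tau')$, and let $U$ be the uniform law on pairs of labels. Inserting a path row into $X_{j+1}$ amounts to conditioning on the value of that row. Bayes' formula thus gives
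\[
\alpha_{j+1}/\alpha=M^2\,\pi_{i_{j+1}}(\xi_j,\xi_{j+1}).
\]
For fixed $\tau'$, the mean of $f$ is therefore $S^{-1}\sum_i\|\pi_i-U\|_{\rm TV}$.

Conditioning on an event of probability $\alpha$ produces the relative entropy $\ln(1/\alpha)$. As the rows were independent before conditioning, the chain rule yields $\sum_i{\rm KL}(\pi_i\,\|\,U)\le\ln(1/\alpha)$. By Pinsker's inequality $\|\pi-U\|_{\rm TV}^2\le\frac12{\rm KL}(\pi\,\|\,U)$ and by concavity, the mean of $f$ is at most $\sqrt{\ln(1/\alpha)/(2S)}$.

Finally, $\alpha$ is at least the probability of $\tau'$. The expectation of $\ln(1/\alpha)$ is thus at most the entropy of $\tau'$, which is at most $jb\ln2$. Jensen's inequality and \eqref{eq:shift} give \eqref{eq:rec}.
\end{proof}

From now on, we choose
\begin{equation}\label{eq:SM}
S=100\,T^3b,\qquad M=20\,TS^2,
\end{equation}
so that the bound in Lemma~\ref{lem:path} is smaller than $1/5$. The \emph{labels of level $j$}, $0\le j\le T$, are the second entries of $X_j$ and the first entries of $X_{j+1}$, as far as these tables exist. We call the tables \emph{clean} if the labels of each level are pairwise different, except that the two path rows share $\xi_j$. At most $2TS^2$ pairs have to be compared, and each coincides with probability $1/M$. Hence the tables are clean with probability at least $9/10$.

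\begin{remark}
In classical pointer chasing, every label has a successor, so that there are many long false paths. A mechanism which sustains the true path in an energy would tend to sustain these as well. In clean tables, on the other hand, every decoy is isolated. This is why we use correlated inputs.
\end{remark}

\section{A Family of Hard Energies}\label{sec:energy}

In this section, we store the table $X_j$ in the potentials on a set $Q_j$ of nodes. Each row becomes a ridge function whose force is slightly too weak to sustain itself. With the additional force of the preceding path row, it is driven into saturation.

\subsection{Assumptions on the Linear Part}

Let $\mu_x$, $x\in\Omega$, be real numbers such that $K=\gamma A+\diag(\mu_x)$ is positive definite, and let $G=K^{-1}$. A symmetric positive definite matrix with non-positive off-diagonal entries has a non-negative inverse~\cite{Varga}, so $G_{xy}\ge0$.

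Let $Q_0,\dots,Q_T$, $T\ge2$, be disjoint sets of $q$ nodes each, and let $Q$ be their union. We call them \emph{alternating} if no subdomain meets both a set with odd index and a set with even index. For a number $a>0$, we define
\[
h_j(x)=a\sum_{y\in Q_j}G_{xy},
\]
and we assume that the following holds with a constant $\kappa\in(0,1]$.
\begin{itemize}
\item[(G1)] $\sum_{j=0}^Th_j(x)\le1$ for $x\in Q$.
\item[(G2)] $h_j(x)\ge\kappa$ and $h_{j-1}(x)\ge\kappa$ for $x\in Q_j$ and $1\le j\le T$.
\item[(G3)] $\sum_{y\in\Omega}(aG_{xy})^2\le1/(\kappa^2q)$ for $x\in Q$.
\end{itemize}
None of these data depends on the tables.

\subsection{The Potentials}

We fix the constants
\begin{equation}\label{eq:const}
\nu=\frac{576}{\kappa^4},\qquad \zeta=\frac{\kappa^2}{100\nu},\qquad
\sigma=\frac{100\,\eps}{\kappa^3a\sqrt q},
\end{equation}
and assume that
\begin{equation}\label{eq:b}
n\le b\le\exp(\zeta^2m/88).
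\end{equation}
Since $3\le T+1\le b$, we have $(T+1)M\le2\cdot10^5b^{10}\le b^{22}\le\exp(\zeta^2m/4)$. In particular, $M\le2^m$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have an inner product of modulus greater than $\zeta$ with probability at most $2\exp(-\zeta^2m/2)$. A union bound therefore gives unit vectors
\[
v_{j,\xi}\in\R^m\qquad(0\le j\le T,\ 1\le\xi\le M)
\]
whose pairwise inner products have modulus at most $\zeta$. We fix them independently of the tables.

We identify a row $(\xi,\xi')$ of $X_j$ with the vector $w=v_{j-1,\xi}+v_{j,\xi'}$. The path row of $X_j$ is denoted by $w_j$, and we put $w_0=v_{0,\xi_0}$. All these vectors have norm at most $3/2$. For clean tables, any row $w$ and any row $w'$, or $w'=w_0$, satisfy
\begin{equation}\label{eq:gram}
|\ip{w}{w'}-\Gamma(w,w')|\le4\zeta,\qquad
\Gamma(w,w')=\begin{cases}
2&\text{if }w=w',\\
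1&\text{if }\{w,w'\}=\{w_{j-1},w_j\}\text{ for some }j,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Mollifying $\min\{1,(t-3\kappa/16)_+\}$ gives a smooth non-decreasing function $\varphi$ with
\begin{equation}\label{eq:phi}
\min\{1,(t-\kappa/4)_+\}\le\varphi(t)\le\min\{1,(t-\kappa/8)_+\}.
\end{equation}
Let $\Phi(t)=\int_0^t\varphi\ge0$. Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[9,\infty)$. For $x\in Q_j$ with $j\ge1$, we put $\rho_x=2h_j(x)\in[2\kappa,2]$ and
\begin{equation}\label{eq:W}
W_x(z)=\chi(\|z\|^2)\sum_{w\in X_j}\rho_x\,\Phi\Big(\frac{\ip wz}{\rho_x}\Big),\qquad z\in\R^m.
\end{equation}
We put $W_x(z)=\ip{w_0}{z}$ for $x\in Q_0$ and $W_x=0$ for $x\notin Q$. The potentials are
\begin{equation}\label{eq:V}
V_x(u_x)=\frac{\mu_x}2\|u_x\|^2-a\sigma^2W_x(u_x/\sigma).
\end{equation}
In the variable $z=u/\sigma$, the energy \eqref{eq:J} reads
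\begin{equation}\label{eq:Jz}
J(\sigma z)=\sigma^2\Big(\frac12\ip z{Kz}-a\sum_xW_x(z_x)\Big).
\end{equation}

We call a row $w$ \emph{active} at $z\in\R^m$ if $\|z\|\le3$ and $\ip wz\ge\kappa^2/4$. Since $\rho_x\kappa/8\ge\kappa^2/4$, the term of an inactive row in \eqref{eq:W} vanishes in a neighborhood of $z$. The following lemma shows that the length of the tables does not affect the smoothness of the potentials.

\begin{lem}\label{lem:smooth}
Let the tables be clean. Then at most $\nu$ rows of a table are active at any point. Moreover, $J$ is smooth and coercive, and there is a constant $C_1=C_1(\kappa,p)\ge1$ such that, for $2\le r\le p$,
\[
\|\nabla^2V_x\|\le|\mu_x|+C_1a,\qquad
\|\nabla^{r+1}V_x\|\le C_1a^r\Big(\frac{\sqrt q}{\eps}\Big)^{r-1},\qquad
J(0)-\inf J\le\frac{C_1T\eps^2}{a}.
\]
\end{lem}
\begin{proof}
Suppose that $k\ge1$ rows of a table are active at $z$, and let $\bar w$ be their sum. By \eqref{eq:gram},
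\[
\frac{k^2\kappa^4}{16}\le\ip{\bar w}{z}^2\le9\,(2k+4\zeta k^2).
\]
This means $4k/\nu\le2+4\zeta k$. As $\zeta\le1/(2\nu)$, we obtain $k\le\nu$.

Near any point, \eqref{eq:W} is therefore zero or the product of $\chi(\|z\|^2)$ and a sum of at most $\nu$ ridge functions. On the ball $\|z\|\le3$, each of these functions and its derivatives of orders up to $p+1$ are bounded in terms of $\kappa$ and $p$, independently of $m$. By the product rule, the same is true on $\R^m$ for $W_x$, $x\notin Q_0$. On $Q_0$, the function $W_x$ is linear. The derivative of order $r+1$ of the last term in \eqref{eq:V} is $a\sigma^{1-r}\nabla^{r+1}W_x$, and $\sigma^{-1}\le a\sqrt q/\eps$. This proves the bounds on the derivatives.

As $K$ is positive definite and each $W_x$ is bounded or linear, $J$ is coercive. By (G1),
\[
\frac12\ip z{Kz}-a\sum_{x\in Q_0}\ip{w_0}{z_x}\ge-\frac{a^2}2\sum_{x,y\in Q_0}G_{xy}\ge-\frac{aq}2.
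\]
The remaining $Tq$ functions $W_x$ on $Q$ are uniformly bounded, and $J(0)=0$. Hence $J(0)-\inf J$ is at most a constant times $Ta\sigma^2q=10^4\kappa^{-6}T\eps^2/a$.
\end{proof}

\subsection{Approximately Critical Points}

The next lemma is the central step. It applies to all points with a small gradient, including saddle points and points of high energy.

\begin{lem}\label{lem:crit}
Let the tables be clean, let $\|\nabla J(u)\|\le\eps$ and $z=u/\sigma$. Then, for $1\le j\le T$, $x\in Q_j$ and $w\in X_j$,
\[
\varphi\Big(\frac{\ip w{z_x}}{\rho_x}\Big)=\begin{cases}1&\text{if }w=w_j,\\0&\text{otherwise.}\end{cases}
\]
\end{lem}
\begin{proof}
For $y\in Q_j$ with $j\ge1$, differentiation of \eqref{eq:W} gives
\[
\nabla W_y(z_y)=f_y-\lambda_yz_y,\qquad f_y=\sum_{w\in X_j}c_y(w)\,w,\qquad
c_y(w)=\chi(\|z_y\|^2)\,\varphi\Big(\frac{\ip w{z_y}}{\rho_y}\Big).
\]
Here $\lambda_y\ge0$, because $\chi'\le0$ and $\Phi\ge0$. The coefficients $c_y(w)$ lie in $[0,1]$, and at most $\nu$ of them are non-zero by Lemma~\ref{lem:smooth}. On $Q_0$ we put $c_y(w_0)=1$, $f_y=w_0$ and $\lambda_y=0$. Outside $Q$ we put $f_y=0$ and $\lambda_y=0$. All other coefficients $c_y(w')$ are zero.

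With $R=\nabla J(u)/(a\sigma)$, Equation~\eqref{eq:Jz} yields
\begin{equation}\label{eq:fix}
z=aG'(f+R),\qquad G'=\big(K+a\diag(\lambda_y)\big)^{-1}.
\end{equation}
The matrix $G'$ is non-negative for the same reason as $G$, and $G-G'=aG'\diag(\lambda_y)G$. Thus $0\le G'_{xy}\le G_{xy}$. For $x\in Q$, Assumption (G3) and \eqref{eq:const} give
\begin{equation}\label{eq:res}
\|a(G'R)_x\|\le\frac1{\kappa\sqrt q}\cdot\frac{\eps}{a\sigma}=\frac{\kappa^2}{100}.
\end{equation}
We take the inner product of \eqref{eq:fix} at $x\in Q_j$ with a row $w\in X_j$ and replace $\ip w{w'}$ by $\Gamma(w,w')$. By \eqref{eq:gram}, (G1) and \eqref{eq:res}, the total error is at most $4\zeta\nu+\frac32\kappa^2/100\le\kappa^2/8$. Division by $\rho_x\ge2\kappa$ gives
\begin{equation}\label{eq:key}
\bigg|\frac{\ip w{z_x}}{\rho_x}-\frac1{2h_j(x)}\sum_{y\in Q}aG'_{xy}\sum_{w'}\Gamma(w,w')\,c_y(w')\bigg|\le\frac\kappa{16}.
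\end{equation}
We use this estimate in three steps.

\begin{description}
\item[1. The decoys exert no force.]
Let $w$ be a decoy in $X_j$, and let $t$ be the maximum of $\ip w{z_x}/\rho_x$ over $x\in Q_j$. Only $w'=w$ and $y\in Q_j$ contribute to \eqref{eq:key}, and $c_y(w)\le\varphi(t)$. At a node where the maximum is attained, we obtain
\[
t\le\varphi(t)+\kappa/16.
\]
If $\varphi(t)>0$, then \eqref{eq:phi} gives $\varphi(t)\le t-\kappa/8$, a contradiction. Hence $\varphi(t)=0$, which is the assertion for decoys.

\item[2. The cutoff has no effect.]
By the first step, each $f_y$ is a multiple of one path vector, with $\|f_y\|\le3/2$. From \eqref{eq:fix}, (G1) and \eqref{eq:res}, we obtain $\|z_x\|<2$ on $Q$. Thus $\chi(\|z_x\|^2)=1$ and $\lambda_x=0$ there, and $G'=G$.

\item[3. The path rows are saturated.]
We show by induction that $c_y(w_j)=1$ on $Q_j$. For $j=0$, this holds by definition. Let $j\ge1$, and let $t$ be the minimum of $\ip{w_j}{z_x}/\rho_x$ over $Q_j$, attained at $x$. All terms of the sum in \eqref{eq:key} are non-negative. We keep those with $w'=w_j$, where $c_y(w_j)\ge\varphi(t)$ on $Q_j$, and those with $w'=w_{j-1}$. By (G1) and (G2),
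\[
t\ge\varphi(t)+\frac{h_{j-1}(x)}{2h_j(x)}-\frac\kappa{16}\ge\varphi(t)+\frac{7\kappa}{16}.
\]
Hence $\varphi(t)<t-\kappa/4$, and \eqref{eq:phi} leaves only $\varphi(t)=1$.
\end{description}
This proves the lemma.
\end{proof}

\section{Lower Bounds for the Number of Rounds}\label{sec:lower}

We first combine the results of the previous two sections. Afterwards, it remains to choose the linear part $K$ and the sets $Q_j$.

\begin{lem}\label{lem:red}
Let $Q_0,\dots,Q_T$ be alternating, and let (G1)--(G3) and \eqref{eq:b} hold. Assume that
\begin{equation}\label{eq:adm}
\max_x|\mu_x|+C_1a\le L_1,\qquad
C_1a^r\Big(\frac{\sqrt q}\eps\Big)^{r-1}\le L_r\quad(2\le r\le p),\qquad
T\le\frac{aE}{C_1\eps^2}.
\end{equation}
Then $\TT(\eps)\ge T-1$.
\end{lem}
\begin{proof}
Suppose that a method succeeds in $T-2$ rounds. The player with the odd tables simulates all processors whose subdomains meet a set $Q_j$ with odd index, and the other player simulates the rest. This is possible for the potentials \eqref{eq:V}, since they depend only on $X_j$ on $Q_j$ for $j\ge1$, and on no table elsewhere. Where the method is undefined because the tables are not clean, the players send zeros.

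For clean tables, the problem is admissible by Lemma~\ref{lem:smooth} and \eqref{eq:adm}. Fix $x\in Q_T$. Its owner is simulated by the holder of $X_T$, who therefore knows the output $u_x$. If $\|\nabla J(u)\|\le\eps$, this player can identify the path row of $X_T$ by Lemma~\ref{lem:crit}, and announces $\xi_T$ in round $T-1$. The label fits into a message, since $M\le2^m\le2^b$.

The announcement is correct with probability at least $\frac9{10}\cdot\frac12$. The same holds for some fixed value of the random seed. This contradicts Lemma~\ref{lem:path} with \eqref{eq:SM}.
\end{proof}

\subsection{Bounded Hessians}

A \emph{chain of length $T$ and scale $\ell$} is an alternating family $Q_0,\dots,Q_T$ of disjoint translates of the cube $\{1,\dots,\ell\}^d$, $1\le\ell\le P$, such that each $Q_{j-1}\cup Q_j$ has diameter at most $4\ell$. The decomposition enters the following theorem only through its chains.

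\begin{thm}\label{thm:one}
There is an absolute constant $C$ with the following property. Let $p=1$ and $n\le b\le e^{m/C}$. If the decomposition has a chain of length $T$ and scale $\ell$ with $\ell^2\ge C\gamma/L_1$, then
\[
\TT(\eps)\ge\min\Big\{T,\ \frac{\gamma E}{C\ell^2\eps^2}\Big\}-2.
\]
\end{thm}
\begin{proof}
We choose $\mu_x=a=\gamma/\ell^2$ for all $x$, so that $q=\ell^d$ and $aG=(I+\ell^2A)^{-1}$. This matrix has row sums one, which gives (G1).

The eigenvalues of $A$ are $4\sum_i\sin^2(\pi k_i/P)\ge16\|k\|^2/P^2$, where $k\in\mathbb Z^d$ and $-P/2<k_i\le P/2$. By translation invariance, every diagonal entry of $(aG)^2$ equals the mean of its eigenvalues. Thus
\[
\sum_y(aG_{xy})^2\le P^{-d}\sum_{k\in\mathbb Z^d}\Big(1+\frac{16\ell^2\|k\|^2}{P^2}\Big)^{-2}=O(\ell^{-d}),
\]
where we used $d\le3$ and $\ell\le P$. This is (G3) for a small absolute constant $\kappa$.

For (G2), we write
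\[
aG=\int_0^\infty e^{-t}\exp(-t\ell^2A)\,dt.
\]
The matrix $\exp(-t\ell^2A)$ contains the transition probabilities of the continuous-time simple random walk on $\mathbb Z^d$, projected to $\Omega$. The coordinates of its displacement are independent and have variance $2t\ell^2$. For $t\in[1,2]$, such a coordinate lies in any prescribed set of $\ell$ consecutive integers in $[-5\ell,5\ell]$ with probability at least an absolute constant $c>0$. For large $\ell$, this follows from the central limit theorem, in which the distribution functions converge uniformly. For the finitely many other $\ell$, the probabilities are positive and continuous in $t$. If $x\in Q_j$, both $Q_j$ and $Q_{j-1}$ are projections of cubes in $x+[-5\ell,5\ell]^d$. Hence $h_j(x)$ and $h_{j-1}(x)$ are at least $e^{-2}c^d$.

Thus $\kappa$, $\zeta$ and $C_1$ are absolute constants. We take $C=\max\{1+C_1,88/\zeta^2\}$ and shorten the chain to the integer part of the minimum in the assertion. If this length is less than two, there is nothing to prove. Otherwise \eqref{eq:b} and \eqref{eq:adm} hold, and Lemma~\ref{lem:red} applies.
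\end{proof}

We apply the theorem to a chain which zigzags along one interface, and to a chain which winds through the whole grid.

\begin{cor}\label{cor:one}
Let $p=1$ and $n\le b\le e^{m/C}$ with $C$ from Theorem~\ref{thm:one}.
\begin{itemize}
\item[(a)] Let $d\in\{2,3\}$, and consider two subdomains with overlap $\delta$. If $P$ is sufficiently large in terms of $\gamma,\delta,L_1,E,\eps$, then
\[
\TT(\eps)\ge\frac1{4C^2}\min\Big\{L_1,\frac\gamma{(1+\delta)^2}\Big\}\frac E{\eps^2}-2.
\]
\item[(b)] Let all subdomains have diameter at most $H$, where $H\le P/2$ is a positive integer and $L_1\ge C\gamma/H^2$. Then $\TT(\eps)\ge\lfloor P/(2H)\rfloor^d-3$ for all sufficiently small $\eps$.
\end{itemize}
\end{cor}
\begin{proof}
For (a), let $\ell=\max\{\delta,\lceil\sqrt{C\gamma/L_1}\,\rceil\}$, so that $\ell^2\le\max\{(1+\delta)^2,4C\gamma/L_1\}$. The cube $Q_j$ is given by $\ell<x_1\le2\ell$ for odd $j$ and $-2\ell<x_1\le-\ell$ for even $j$, together with $j\ell<x_2\le(j+1)\ell$ and, if $d=3$, $0<x_3\le\ell$. These cubes form a chain of length $T$ whenever $P\ge(T+6)\ell$.

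For (b), let $\ell=H$ and take the cubes $2Hk+\{1,\dots,H\}^d$ with $0\le k_i<\lfloor P/(2H)\rfloor$. No subdomain meets two of them. Traversing the indices $k$ line by line, with alternating direction, orders them into a chain of length $\lfloor P/(2H)\rfloor^d-1$.
\end{proof}

If in addition $\delta\le1+\sqrt{\gamma/L_1}$ and $b\ge n^2$, part (a) and Lemma~\ref{lem:upper} determine the number of rounds on large grids up to absolute constants:
\begin{equation}\label{eq:theta}
1+\TT(\eps)=\Theta\big(1+\min\{L_1,\gamma\}\,E\,\eps^{-2}\big).
\end{equation}
The factor $L_1$ is achieved by global steps alone, and the factor $\gamma$ by local solves alone. In this regime, no combination of the two improves on the better one by more than a constant factor. In the scaling of Remark~\ref{rem:mesh}, the minimum in (a) depends only on $L_1$ and on the physical length $(1+\delta)h$, so that the bound persists under mesh refinement.

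For a regular decomposition into $N$ cubes, with an overlap of at most a fixed fraction of their size, the bound in (b) is of order $N$. For $d\ge2$, this exceeds the diameter of the subdomain graph, which is of order $N^{1/d}$. It holds whatever coarse space or global linear solver is used.

\subsection{Higher Smoothness}

If higher derivatives are bounded as well, \eqref{eq:adm} forces $a$ to be small, and it also penalizes large sets $Q_j$. We therefore use single nodes, which interact weakly through a barrier of logarithmic width.

\begin{thm}\label{thm:two}
For each $p\ge2$, there is a constant $C=C(p)$ with the following property. Let $d\in\{2,3\}$ and $L_1\ge C\gamma$, and consider two subdomains with overlap $\delta$. Let $\eps$ be sufficiently small in terms of $p,\gamma,\delta,L_1,\dots,L_p$, and let $P$ be sufficiently large in terms of these numbers, $E$ and $\eps$. If $n\le b\le e^{m/C}$, then
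\[
\TT(\eps)\ge\frac1C\,L_p^{1/p}E\,\eps^{-(p+1)/p}-2.
\]
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:red} with $\kappa=1/25$, $q=1$ and
\[
a=(L_p/C_1)^{1/p}\eps^{1-1/p},\qquad T=\big\lfloor aE/(C_1\eps^2)\big\rfloor.
\]
We may assume $T\ge2$. The second condition in \eqref{eq:adm} is an equality for $r=p$. For $r<p$, its left-hand side is $O(\eps^{1-r/p})$, so that it holds for small $\eps$.

Put $\theta_0=(2d)^{-4}$, and let $\ell$ be the largest integer with $\gamma\theta_0^{6\ell-1}\ge a$. For small $\eps$, we have $\ell>\delta$ and $a\le\gamma$. Let $P\ge4\ell(T+4)$ and
\[
Q_j=\{x^j\},\qquad x^j=\big((-1)^{j+1}\ell,\ 4j\ell,\ 0\big),
\]
where the last coordinate is omitted if $d=2$. These sets are alternating. In the grid graph, consecutive nodes $x^j$ have distance $6\ell$, and all other pairs have distance at least $8\ell$.

On $F=\Omega\setminus Q$, we set $\mu_x=\gamma(\theta^{-1}-2d)$ with a parameter $\theta\in[\theta_0^3,\theta_0]$. Then $K_{FF}\succeq\gamma(\theta^{-1}-2d)I$ is positive definite. Let $Y=K_{QF}K_{FF}^{-1}K_{FQ}$. By the Neumann series for $K_{FF}^{-1}$, the entry $Y_{ij}$ is the total weight of all walks from $x^i$ to $x^j$ whose inner nodes lie in $F$, where a walk with $k\ge2$ edges has the weight $\gamma\theta^{k-1}$. Since $2d\theta\le1/2$, the walks from a given node with at least $k$ edges have total weight at most
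\begin{equation}\label{eq:walk}
2\gamma\theta^{-1}(2d\theta)^k.
\end{equation}

Let $y(\theta)$ be the contribution to $Y_{j-1,j}$ of the walks with fewer than $8\ell$ edges. Walks of this length can neither visit a third node of $Q$ nor wind around the grid. By symmetry, $y(\theta)$ is therefore independent of $j$. It is a polynomial in $\theta$, and
\[
\gamma\theta^{6\ell-1}\le y(\theta)\le2\gamma\theta^{-1}(2d\theta)^{6\ell}.
\]
In particular, $y(\theta_0)\ge a$ and $y(\theta_0^3)\le2\gamma\theta_0^{33\ell/2-3}\le\gamma\theta_0^{6\ell+5}<a$. We choose $\theta$ such that $y(\theta)=a$. As $2d\theta\le\theta^{3/4}$, the bound \eqref{eq:walk} for $k=8\ell$ is at most $2\gamma\theta^{6\ell-1}\le2a$. Consequently,
\begin{equation}\label{eq:Y}
Y_{j-1,j}\ge a,\qquad\sum_{i\ne j}Y_{ji}\le4a.
\end{equation}

On $Q$, we now set $\mu_{x^j}=a+\sum_iY_{ji}-2d\gamma$. The block $K_{QQ}$ is diagonal, and the Schur complement $\Sigma=K_{QQ}-Y$ is the sum of $aI$ and the graph Laplacian with the weights $Y_{ij}$. Hence $\Sigma\succeq aI$, the matrix $K$ is positive definite, and $G_{QQ}=\Sigma^{-1}$. All row sums of $\Sigma$ equal $a$, which gives (G1).

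Write $G_{ij}$ for $G_{x^ix^j}$. By \eqref{eq:Y}, we have $\Sigma_{jj}\le5a$. Since $G$ is non-negative, the identity $\Sigma G_{QQ}=I$ gives
\[
5aG_{jj}\ge1,\qquad 5aG_{j,j-1}\ge Y_{j,j-1}G_{j-1,j-1}\ge\tfrac15.
\]
This is (G2). The column of $G$ belonging to $x^j$ consists of a part $g$ on $Q$ with $\|g\|\le1/a$, and the part $-K_{FF}^{-1}K_{FQ}\,g$ on $F$. As $\|K_{FF}^{-1}K_{FQ}\|\le2d/(\theta^{-1}-2d)\le1$, the sum in (G3) is at most $2$.

Finally, \eqref{eq:walk} with $k=2$ gives $\sum_iY_{ji}\le\gamma$, so that $|\mu_x|\le\gamma\theta_0^{-3}$ for all $x$. For sufficiently large $C$, the first condition in \eqref{eq:adm} and Condition~\eqref{eq:b} hold. Lemma~\ref{lem:red} yields $\TT(\eps)\ge T-1$ and thus the assertion.
\end{proof}

For $b\ge n^{p+1}$, this matches the first bound of Lemma~\ref{lem:upper} up to a factor depending only on $p$. In particular, the optimal order for Lipschitz continuous Hessians is $\eps^{-3/2}$ in this setting.

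\subsection{Methods in Exact Arithmetic}\label{sec:exact}

G-ASPIN is formulated with real numbers. Arbitrary real messages cannot be allowed, since one of them could encode a whole potential. The lower bounds do, however, extend to exact derivatives and exact local solutions.

In an \emph{exact method}, each processor performs in each round up to $k_0$ operations of the following two kinds.
\begin{itemize}
\item It evaluates one of its potentials, with all derivatives, at a point of its choice.
\item It chooses a subset $\Omega'$ of its subdomain and a continuous function $\psi$, and obtains the lexicographically first global minimizer of $\psi(v)+\sum_{x\in\Omega'}V_x(v_x)$ over $(\R^m)^{\Omega'}$. This function is required to be coercive.
\end{itemize}
At the end of a round, all results are published exactly. Each choice, as well as the final output, may depend arbitrarily on the shared seed, the published results and the processor's own earlier results. The potentials are not accessed in any other way. This covers G-ASPIN with local problems built from the local potentials, whether they are solved by a bounded number of trust-region steps or to global optimality as above.

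\begin{cor}\label{cor:exact}
There is an absolute constant $C_2$ such that Theorems~\ref{thm:one} and~\ref{thm:two} and Corollary~\ref{cor:one} hold for exact methods, with $b=C_2Nk_0n$ in their assumptions.
\end{cor}
\begin{proof}
It suffices to simulate an exact method for clean tables in the proof of Lemma~\ref{lem:red}. For each operation and each node $x\in Q_j$, $j\ge1$, involved in it, the processor sends the rows of $X_j$ which are active at $v_x/\sigma$. Here $v$ is the evaluation point or the minimizer. By Lemma~\ref{lem:smooth}, these are at most $\nu$ rows per node, of at most $2m$ bits each. Thus $O(Nk_0n)$ bits per round suffice.

Every processor can then repeat the operations in their order, using the potentials in which all other rows have been deleted from \eqref{eq:W}. For an evaluation, the deleted terms vanish near the point. For a minimization, the deletion does not decrease the function anywhere and leaves it unchanged at the minimizer. The set of minimizers can therefore only shrink, and it keeps its lexicographically first element. In both cases, the exact result is recovered.
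\end{proof}

\section{Conclusions}

We have bounded the number of global steps of non-linear domain decomposition methods from below, with no restriction on the local solves or on the recombination. For semilinear systems with bounded Hessians and two subdomains with fixed overlap in 2D or 3D, the order $\eps^{-2}$ of G-ASPIN cannot be improved uniformly in the problem size by any method with messages of polynomial length. For smoother potentials, under the assumptions of Theorem~\ref{thm:two}, the best order is that of a Taylor method without local solves.

These are worst-case statements, and they do not contradict the gains observed for elasticity in \cite{GK}. In the two-subdomain examples, the grid grows as $\eps\to0$. The number of components grows logarithmically with the message length, and we have made no attempt to keep the constants small. A proof of a better order thus has to use further structure, such as a fixed material law or a fixed number of components. For overlaps much wider than $1+\sqrt{\gamma/L_1}$, our upper and lower bounds agree in their dependence on $\eps$ but not on $\delta$, and the optimal dependence on the overlap remains open.

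\end{document}
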